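# No-Regret Learning Is Pareto-Dominated by Entangled Equilibria in Almost Every Quantum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who run no-regret algorithms in a quantum game can reach exactly its separable quantum coarse correlated equilibria (QCCEs). Entangled QCCEs have been exhibited in specially designed games, which leaves open whether learners typically lose anything by missing them. We show that in almost every game, every player loses, whichever equilibrium is learned. Fix any number of players and any register dimensions, all at least two. Outside a closed set of games of measure zero, each separable QCCE is strictly Pareto-dominated by an entangled QCCE. In fact, every QCCE that maximizes a weighted sum of payoffs with at least one positive weight is genuinely multipartite entangled. We prove a version for polymatrix games, and show that in large Gaussian games the learners obtain a vanishing fraction of the best equilibrium payoffs. Finally, we show that the theorem fails for real payoff observables and for quantum correlated equilibria, and that the exceptional set can have codimension one.

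## 1 Introduction

In a quantum game each agent controls a quantum register, and payoffs are determined by measuring the registers jointly. Lin, Piliouras, Sim and Varvitsiotis [1] determined what decentralized learning can achieve in such games. They introduced the quantum coarse correlated equilibrium (QCCE) and proved that the limit points of time-averaged no-regret play are exactly the *separable* QCCEs. They also constructed entangled QCCEs, which are therefore unlearnable, in games whose observables are diagonal in a maximally entangled basis.

Those games have measure zero, and in other familiar families the unlearnable equilibria offer no improvement. In a zero-sum game no state is better than another for everyone. If the observables are diagonal in a common product basis, dephasing turns any QCCE into a separable one with the same payoffs. Moreover, it is not enough for some entangled state to give high payoffs, since it must also withstand each player's deviations. We therefore ask:

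> *In a typical quantum game, can no-regret learners reach any equilibrium that is Pareto-efficient among the equilibria of the game?*

**Model, approach, and contributions.** We use the model of [1], in which player $i$ receives $u_i(\rho)=\operatorname{Tr}(\rho R_i)$ at the joint state $\rho$. A small example shows the mechanism. Let $P=|0\rangle\langle0|$, let $\eta>0$ be small, and set

$$R_1=P\otimes I+\eta\,(|11\rangle\langle00|+\text{h.c.}),\qquad R_2=I\otimes P+\eta\,(\mathrm i|11\rangle\langle00|+\text{h.c.}).$$

The players barely interact. The only separable QCCE is $|00\rangle$ (Appendix A), and it pays each of them $1$. The state $\sqrt{1-s^2}\,|00\rangle+se^{\mathrm i\pi/4}|11\rangle$ pays each of them $1-s^2+\sqrt2\,\eta s\sqrt{1-s^2}$, while a player who replaces her qubit gets at most $1$. For small $s>0$ it is a QCCE that both prefer.

We prove that this is the rule, even when the learned equilibrium is mixed and correlated.

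- For every number of players and all register dimensions, almost every game has the property that each learnable equilibrium is strictly worse for all players than some entangled QCCE. The efficient QCCEs are genuinely multipartite entangled, so entanglement within changing proper coalitions does not reach them either (Theorem 3.1).
- Separable QCCEs are likewise dominated in almost every polymatrix game on a graph without isolated vertices, if the registers have dimension at least four (Theorem 5.2).
- In Gaussian games with a fixed number of $d$-dimensional registers, learnable payoffs are $O(d^{-1/2})$, while the state of maximum welfare is itself a QCCE and pays every player $\Theta(1)$ (Theorem 6.1).

By duality, an efficient QCCE lies in the top eigenspace of a Lagrangian operator. That operator is not generic, because it contains multipliers that are chosen after the game. For two players the multipliers act as local fields, and tuning local fields is known to produce product ground states [15]. We control the multipliers by two dimension counts. One uses only the eigenspace, and the other also uses the players' best-response conditions.

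**Related work.** The closest result is the construction of entangled QCCEs in [1, Appendix A]. We know of no earlier result on the efficiency of QCCEs in generic games. Quantum correlated equilibria (QCEs) were introduced by Zhang [2] and characterized by Wei and Zhang [3], for diagonal observables. Sarkar [4] gives an algorithm for learning separable QCEs, and our theorem applies to its outcomes as well. The benefits of quantum advice in particular games of incomplete information are studied in [5, 6, 7]. Our games have no private information.

For classical games, Moulin and Vial [8] asked when coarse correlation improves on a completely mixed equilibrium. Dubey [9] used transversality to prove that interior Nash equilibria of generic smooth games are inefficient, although the dominating profile there need not be an equilibrium. Rudov, Sandomirskiy and Yariv [10, Proposition 2] show that in a generic $k$-player game, a Nash equilibrium in which at least $8+\log_2k$ players randomize is Pareto-dominated by a correlated equilibrium. Some such hypothesis is necessary classically, since games with strictly dominant actions form an open set with a unique coarse correlated equilibrium; see [11, 12] on uniqueness. Our theorem needs no hypothesis on randomization, and it covers all separable QCCEs as well as Nash equilibria.

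Our dimension counts follow the tradition of generic nondegeneracy in semidefinite programming [13] and of generic subspaces without product vectors [14].

## 2 Quantum Games, Equilibria and Genericity

**Quantum preliminaries.** There are $k\ge2$ registers $\mathcal H_i=\mathbb C^{d_i}$ with $d_i\ge2$, and $\mathcal H=\bigotimes_i\mathcal H_i$ has dimension $D$. For a state or a Hermitian perturbation $X$ on $\mathcal H$, we write $X_{-i}=\operatorname{Tr}_iX$, and $X_i$ for its marginal on $\mathcal H_i$. We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Dimensions of sets and numbers of linear conditions are counted over $\mathbb R$.

A vector is *biproduct* if it is a tensor product across some nontrivial bipartition of the players. A state is *separable* if it is a mixture of fully product states, and *biseparable* if it is a mixture of biproduct pure states, with possibly different bipartitions. A state that is not biseparable is *genuinely multipartite entangled* (GME). For $k=2$, GME simply means entangled. The biseparable states form a compact set, and the support of one of rank $r$ has a basis of $r$ biproduct vectors.

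For $S\succeq0$ of rank $s$ on $\mathbb C^d$, let

$$T(S)=\{X\text{ Hermitian}:\ \langle x|X|y\rangle=0\ \text{ for all }x,y\in\ker S\}.$$

This space and the manifold of positive semidefinite matrices of rank $s$ both have dimension $s(2d-s)$. If $G$ is Hermitian and $GS=0$, then $G$ is orthogonal to $T(S)$.

### 2.1 Quantum games and their equilibria

A game is a tuple $R=(R_1,\dots,R_k)$ of Hermitian operators on $\mathcal H$, with $u_i(X)=\langle R_i,X\rangle$. Define $\Theta_i$ and its adjoint by

$$u_i(S\otimes X)=\langle S,\Theta_i(X)\rangle=\langle\Theta_i^\dagger(S),X\rangle,$$

where $S$ acts on $\mathcal H_i$ and $X$ on the other registers. This differs from the convention of [1] by a transpose. Put

$$G_i(\rho)=u_i(\rho)I-\Theta_i(\rho_{-i}).$$

Then $\langle\sigma,G_i(\rho)\rangle$ is what player $i$ loses by replacing her register with the state $\sigma$.

**Definition 2.1.** A state $\rho$ is an *$\epsilon$-QCCE* if $G_i(\rho)\succeq-\epsilon I$ for all $i$, a *QCCE* if this holds with $\epsilon=0$, and a *strict QCCE* if $G_i(\rho)\succ0$ for all $i$. It is a *quantum Nash equilibrium* (QNE) if it is a product state and a QCCE. It is a *QCE* if no player gains by applying any quantum channel to her register.

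Every game has a QNE by Kakutani's theorem, so its QCCEs form a nonempty compact convex set. We say that $\tau$ *strictly dominates* $\rho$ if $u_i(\tau)>u_i(\rho)$ for every $i$.

### 2.2 Negligible sets of games

A set of games is *negligible* if it lies in a semialgebraic set of smaller dimension than the space of games. Finite unions and closures of negligible sets are negligible. A property holds for *almost every* game if it fails only on a negligible set. It then holds on an open dense set of full measure.

**Lemma 2.1.** *Let $(L_x)_{x\in\mathcal X}$ be a semialgebraic family of affine subspaces of the space of games. If $\operatorname{codim}L_x>\dim\mathcal X$ for every $x$, then $\bigcup_xL_x$ is negligible.*

*Proof.* The set $\{(x,R):R\in L_x\}$ has dimension at most $\dim\mathcal X+\max_x\dim L_x$, and projection does not increase dimension [17, Sections 2.8 and 9.3]. ∎

All families below are defined by polynomial conditions and quantifiers, so they are semialgebraic.

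### 2.3 Certificates of optimality

A *multiplier* is a pair $(w,S)$ with $w\in\mathbb R^k$ and $S=(S_1,\dots,S_k)$, where $S_i\succeq0$ acts on $\mathcal H_i$. We associate with it

$$\alpha_i=w_i+\operatorname{Tr}S_i,\qquad M=\sum_i\big(\alpha_iR_i-I_i\otimes\Theta_i^\dagger(S_i)\big). \tag{1}$$

For every state $\tau$,

$$\langle M,\tau\rangle=\sum_iw_iu_i(\tau)+\sum_i\langle S_i,G_i(\tau)\rangle. \tag{2}$$

The multiplier *certifies* a QCCE $\rho$ if

$$M\rho=\lambda_{\max}(M)\,\rho\qquad\text{and}\qquad G_i(\rho)S_i=0\ \text{ for all }i. \tag{3}$$

**Lemma 2.2.** *If $\rho$ maximizes $W=\sum_iw_iu_i$ over the QCCEs, then it is certified by a multiplier $(\theta w,S)$ with $\theta\ge0$ and $(\theta,S)\ne0$. If $\theta=0$, then $M\preceq0$.*

*Proof.* Consider

$$f(\tau;\theta,S)=\theta\,(W(\tau)-W(\rho))+\sum_i\langle S_i,G_i(\tau)\rangle,$$

where $\theta\ge0$, $S_i\succeq0$ and $\theta+\sum_i\operatorname{Tr}S_i=1$. For each state $\tau$ some choice of $(\theta,S)$ makes $f\le0$: take $\theta=1$ if $\tau$ is a QCCE, and a profitable deviation otherwise. By the minimax theorem, one choice makes $f\le0$ for all $\tau$. At $\tau=\rho$ every term is nonnegative and so vanishes. With (2), this gives (3) and $\lambda_{\max}(M)=\theta W(\rho)$. ∎

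## 3 Efficient Equilibria in General Quantum Games

**Theorem 3.1 (Main Theorem).** *Fix $k\ge2$ and $d_1,\dots,d_k\ge2$. Almost every quantum game has the following properties.*

*(a) For every $w\in\mathbb R^k$ with at least one positive coordinate, every maximizer of $\sum_iw_iu_i$ over the QCCEs is GME.*

*(b) There is a $\delta>0$ such that, for every biseparable $\delta$-QCCE $\rho$, some GME QCCE $\tau$ satisfies $u_i(\tau)\ge u_i(\rho)+\delta$ for all $i$.*

*(c) The game has a strict QCCE.*

One exceptional set serves for all $w$ at once. This is essential for (b), where the relevant weights depend on the game.

**Corollary 3.1.** *For almost every quantum game there is a $\delta>0$ with the following property. Whenever every player has average external regret at most $\delta$ after $T$ rounds, some entangled QCCE, played in each round, would have paid every player at least $\delta T$ more in total.*

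Indeed, the time-averaged joint state is a separable $\delta$-QCCE [1, Theorem 3.1(a)], and its payoffs are the players' average payoffs.

We now develop the tools for the proof. The first removes the case $\theta=0$ of Lemma 2.2, and is proved in Appendix B.

**Lemma 3.1.** *The games that admit a multiplier $(0,S)$ with $S\ne0$ and $M\preceq0$ form a negligible set.*

Call a multiplier *proper* if $\|w\|=1$ and $w$ has a positive coordinate. Let $\ell$ be the number of nonzero coordinates of $w$. Thus $\ell=1$ means that $w$ is a standard basis vector $e_p$.

A class of triples $(\rho,w,S)$ with proper multipliers is *excluded* if there is only a negligible set of games in which, for some triple of the class, $\rho$ is a QCCE certified by $(w,S)$. A class of states is excluded if this holds with all proper multipliers allowed. Our goal is to exclude the biseparable states.

**Lemma 3.2 (Eigenspace count).** *Let $\mathcal E$ be a family, of dimension at most $g$, of subspaces of $\mathcal H$ of complex dimension $q$. The triples in which the support of $\rho$ contains a member of $\mathcal E$ are excluded if*

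$$2Dq-q^2-1>g+N.$$

*Here $N$ may be any of*

$$N_0=\ell-1+\sum_id_i^2,\qquad N_1=k-2+\sum_{i<k}d_i^2+(D/d_k)^2,\qquad N_2=d_1^2+d_2^2-1,$$

*the last only when $k=2$. In particular, states of rank at least $q$ are excluded if $q^2-1>N$.*

*Proof.* The Hermitian operators that act as a scalar on a given member of $\mathcal E$ form a subspace of codimension $2Dq-q^2-1$. By (3) and Lemma 2.1, it suffices to write $M$, up to scale and multiples of $I$, as an affine surjective function of $R$ that depends on $N$ parameters.

If $w_p>0$, the map $R_p\mapsto\alpha_pR_p-I_p\otimes\Theta_p^\dagger(S_p)$ is invertible. To see this, suppose its value is zero. Multiplying by $S_p\otimes I$ and tracing out $p$ gives $w_p\Theta_p^\dagger(S_p)=0$, and then $R_p=0$. So we may take the parameters to be $(w,S)$, which gives $N_0$.

For $N_1$, replace $\Theta_k^\dagger(S_k)$ in (1) by a free traceless operator $A$. The parameters are $(\alpha,S_1,\dots,S_{k-1},A)$ up to scale. Properness allows us to require that $\alpha_k>0$ or that $\alpha_p>\operatorname{Tr}S_p$ for some $p<k$. Either condition makes the map surjective. For $N_2$, replace both operators $\Theta_i^\dagger(S_i)$ by free traceless operators, and use $\alpha\ne0$.

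For the last assertion take the whole Grassmannian, with $g=2q(D-q)$. ∎

The second count uses both conditions in (3). Given a triple $(\rho,w,S)$, let $V$ be the space of tuples $(\Delta,Y_1,\dots,Y_k)$ with $\Delta\in T(\rho)$, $\operatorname{Tr}\Delta=0$ and $Y_i\in T(S_i)$. Write $y_i=\operatorname{Tr}Y_i$, and define

$$K_i=\alpha_i\Delta-S_i\otimes\Delta_{-i}+y_i\rho-Y_i\otimes\rho_{-i}. \tag{4}$$

Let $Z\subseteq V$ be the subspace on which all $K_i$ vanish. Since $\operatorname{Tr}_iK_i=w_i\Delta_{-i}$, every element of $Z$ satisfies

$$\Delta_{-i}=0\quad\text{and}\quad\alpha_i\Delta=Y_i\otimes\rho_{-i}-y_i\rho\qquad\text{whenever }w_i\ne0. \tag{5}$$

**Lemma 3.3 (Best-response count).** *Consider the manifold of triples in which the ranks of $\rho,S_1,\dots,S_k$ and the support of $w$ are fixed. A subset of codimension $\kappa$ is excluded if $\kappa>\ell-1+\dim Z$ at each of its points.*

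*Proof.* By (1) and (4),

$$\sum_i\langle R_i,K_i\rangle=\langle M,\Delta\rangle+\sum_i\langle G_i(\rho),Y_i\rangle.$$

If (3) holds, the right side vanishes on all of $V$. Hence $R$ is orthogonal to the image of the map $(K_1,\dots,K_k)$. This image depends only on the triple and has dimension $\dim V-\dim Z$. The given set of triples has dimension $\dim V+\ell-1-\kappa$, so Lemma 2.1 applies. ∎

There are finitely many patterns of ranks and supports, so we may treat them one at a time. Usually a rough bound on $\dim Z$ is enough. Put

$$c_p(\rho)=\dim\{Y\text{ Hermitian on }\mathcal H_p:\ \operatorname{Tr}Y=0,\ Y\otimes\rho_{-p}\in T(\rho)\}.$$

Clearly $c_p(\rho)\le d_p^2-1$. Testing on $\ker\rho_p\otimes\operatorname{supp}\rho_{-p}$ also shows that

$$c_p(\rho)\le\dim T(\rho_p)-1. \tag{6}$$

**Lemma 3.4.** *Let $\mathcal F$ have codimension $\kappa$ among the states of rank $r$. Then:*

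*(i) the triples with $\rho\in\mathcal F$ and $\ell\ge2$ are excluded if $\kappa>2k-1$;*

*(ii) the triples with $\rho\in\mathcal F$ and $w=e_p$ are excluded if $\kappa>k+c_p(\rho)$ throughout $\mathcal F$.*

*Proof.* Let $Z_0\subseteq Z$ be the subspace on which all $y_i$ vanish, so that $\dim Z\le k+\dim Z_0$. Choose $p$ with $w_p>0$. On $Z_0$, equation (5) gives $\alpha_p\Delta=Y_p\otimes\rho_{-p}$ with $\alpha_p>0$. If $Y_p=0$ then $\Delta=0$, and (4) forces every $Y_i$ to vanish. Hence $\dim Z_0\le c_p(\rho)$.

If also $w_j\ne0$ for some $j\ne p$, then $\Delta_{-j}=0$. Therefore $Y_p=\alpha_p\Delta_p=0$, and $Z_0=0$. Both claims now follow from Lemma 3.3. ∎

Theorems 4.1 and 5.1 below use these lemmas to exclude the biseparable states in all dimensions. We first deduce the Main Theorem from them.

*Proof of Theorem 3.1.* Discard the negligible sets given by Lemma 3.1 and by Theorem 4.1 or 5.1.

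(a) A maximizer has a certificate by Lemma 2.2, and $\theta>0$ by Lemma 3.1. After rescaling, the multiplier is proper. So the maximizer is not biseparable.

(b) Suppose a QCCE is not strictly dominated by any QCCE. Separating the convex set of QCCE payoffs from the open orthant above its payoff vector shows that it maximizes $\sum_iw_iu_i$ for some nonzero $w\ge0$. By (a), it is GME.

Consequently every biseparable QCCE $\rho$ is strictly dominated by some QCCE $\tau'$. Among the QCCEs that pay everyone at least as much as $\tau'$, choose $\tau$ with the largest total payoff. No QCCE strictly dominates $\tau$, so $\tau$ is GME.

If (b) failed for each $\delta=1/n$, a subsequence of counterexamples would converge to a biseparable QCCE $\rho$. The state $\tau$ just found for $\rho$ would work for all large $n$ in that subsequence, a contradiction.

(c) If there is no strict QCCE, then for every $\tau$ some $S$ with $\sum_i\operatorname{Tr}S_i=1$ has $\sum_i\langle S_i,G_i(\tau)\rangle\le0$. The minimax theorem then gives a multiplier as in Lemma 3.1. ∎

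## 4 Efficient Equilibria in Two-Player Quantum Games

**Theorem 4.1.** *For $k=2$, the separable states are excluded.*

*Proof.* Write $m=d_1$ and $n=d_2$. Product pure states form a set of dimension $2(m+n-2)$. We distinguish cases by the rank $r$ of $\rho$.

**Rank one.** Let $\rho$ be the projector onto $a\otimes b$. Since $\rho$ is a QCCE, $a$ and $b$ are best responses to each other. By (3), $a\otimes b$ is also an eigenvector of $M$. Thus for all $x\perp a$ and $y\perp b$,

$$\langle x\otimes b|R_1|a\otimes b\rangle=0,\qquad\langle a\otimes y|R_2|a\otimes b\rangle=0,\qquad\langle x\otimes y|\alpha_1R_1+\alpha_2R_2|a\otimes b\rangle=0.$$

These equations involve different matrix entries, and $\alpha\ne0$. They impose $2(m+n-2)+2(m-1)(n-1)$ independent conditions on $R$. The parameters are $a$, $b$ and the direction of $\alpha$, of total dimension $2(m+n-2)+1$. Lemma 2.1 applies.

**Rank two.** The states of rank two have dimension $4mn-5$. The support of $\rho$ is spanned by unit product vectors $a\otimes b$ and $a'\otimes b'$.

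Suppose first that $b\parallel b'$; the case $a\parallel a'$ is symmetric. Then $\rho=\rho_1\otimes|b\rangle\langle b|$. Such states have codimension

$$\kappa=(4mn-5)-(4m-5)-2(n-1)=(n-1)(4m-2).$$

By (6), $c_1\le4m-5$ and $c_2\le2(n-1)$. Since $\kappa>\max\{3,\,4m-3,\,2n\}$, Lemma 3.4 excludes them.

Otherwise the support contains no other product vectors, up to scale. Hence

$$\rho=t\,|a\rangle\langle a|\otimes|b\rangle\langle b|+(1-t)\,|a'\rangle\langle a'|\otimes|b'\rangle\langle b'|,\qquad0<t<1.$$

These states have codimension at least $4(m-1)(n-1)-2\ge2$. Here we compute $Z$ more precisely. By symmetry assume $w_1>0$. By (5), an element of $Z$ satisfies

$$\alpha_1\Delta=Y_1\otimes\rho_2-y_1\rho,\qquad\alpha_1\Delta_1=Y_1-y_1\rho_1. \tag{7}$$

In particular $Y_1\otimes\rho_2\in T(\rho)$. Choose $v\perp b'$ with $\langle v|b\rangle\ne0$. Then $a^\perp\otimes v\subseteq\ker\rho$ and $\langle v|\rho_2|v\rangle>0$, so $Y_1$ vanishes as a form on $a^\perp$. The same holds on $a'^\perp$. Expanding $Y_1$ in a basis that extends $a,a'$ gives

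$$Y_1=z|a\rangle\langle a'|+\bar z|a'\rangle\langle a|\qquad\text{for some }z\in\mathbb C.$$

If $z=0$ then $\Delta=0$, and $K_2=0$ reads $y_2\rho=\rho_1\otimes Y_2$. As $\rho$ is not a product, this forces $Y_2=0$. So $z$ determines the element of $Z$, and $\dim Z\le2$.

Now substitute (7) into $K_2=0$. The four operators $|a\rangle\langle a|$, $|a'\rangle\langle a'|$, $|a\rangle\langle a'|$, $|a'\rangle\langle a|$ are linearly independent. The coefficient of $|a\rangle\langle a'|$ in the first tensor factor gives

$$z\,(\alpha_2\rho_2-S_2)=0.$$

There are three cases.

- If $S_2\ne\alpha_2\rho_2$, then $Z=0$. Lemma 3.3 applies because $\kappa\ge2>\ell-1$.
- If $S_2=\alpha_2\rho_2\ne0$, taking traces gives $w_2=0$, so $\ell=1$. Given $\rho$, the matrix $S_2$ lies on a ray in a manifold of dimension $4n-4\ge4$. These triples therefore have $\kappa\ge5>\dim Z$, and Lemma 3.3 applies.
- If $S_2=\alpha_2\rho_2=0$, then $w=e_1$. Let $\tau$ be the projector onto a top eigenvector of $R_1$. Then $G_1(\tau)\succeq0$, and (2) and (3) give $\lambda_{\max}(R_1)\le\langle M,\tau\rangle\le\langle M,\rho\rangle=u_1(\rho)$. Since $\rho$ has rank two, $R_1$ has a repeated eigenvalue. Such games are negligible.

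**Rank at least three.** Order the players so that $m\le n$. Apply Lemma 3.2 to spans of three independent product vectors, with $g=6(m+n-2)$ and $N_1=2m^2$. Its condition becomes

$$3(m-1)(n-1)>m^2+2.$$

This holds if $m\ge3$, and if $m=2$ and $n\ge4$. For $(m,n)=(2,2)$, the last assertion of Lemma 3.2 applies, since $3^2-1>7=N_2$.

It remains to treat $(m,n)=(2,3)$, where $N_1=8$. Ranks $r\ge4$ are excluded because $15>8$. For $r=3$, let $a_j\otimes b_j$, $j=1,2,3$, span the support. If two of the $a_j$ are parallel or the $b_j$ are dependent, the support lies in a family of dimension $g\le17$. Lemma 3.2 then applies, since $26>17+8$.

Otherwise the support contains just these three product vectors, up to scale, and $\rho$ is a mixture of them with weights $t_j>0$. Such states have codimension at least $26-20=6$. By Lemma 3.4 it suffices to show that $c_1,c_2\le3$. The bound on $c_1$ holds because $d_1=2$.

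For $c_2$, let $\tilde b_j$ be the basis dual to $b_j$, and let $x_j\perp a_j$ be unit vectors. Then $x_j\otimes\tilde b_j\in\ker\rho$. So $\rho_1\otimes Y\in T(\rho)$ implies

$$\langle x_j|\rho_1|x_l\rangle\,\langle\tilde b_j|Y|\tilde b_l\rangle=0\qquad\text{for all }j,l.$$

The first factor is positive if $j=l$. If $j\ne l$, it equals $t_h\langle x_j|a_h\rangle\langle a_h|x_l\rangle\ne0$, where $h$ is the third index. Hence $Y=0$ and $c_2=0$. ∎

## 5 Efficient Equilibria in Multi-Player and Polymatrix Quantum Games

**Theorem 5.1.** *For $k\ge3$, the biseparable states are excluded.*

*Proof.* Order the players so that $d_1\le\dots\le d_k$. The pure states that are products across a cut with dimensions $D_A,D_B$ form a set of dimension $2(D_A+D_B-2)\le D$. Thus spans of $q$ independent biproduct vectors form a family of dimension at most $qD$. The biseparable states of rank $r$ have dimension at most $rD+r^2-1$, so their codimension among the states of rank $r$ is

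$$\kappa\ge r(D-2r). \tag{8}$$

**Rank one.** Here $\kappa\ge2^k-2>2k-1$, so Lemma 3.4(i) handles $\ell\ge2$. Let $w=e_p$.

Suppose $\rho_{-p}$ is not pure. If $Y\ne0$, then $Y\otimes\rho_{-p}$ is definite on some subspace of complex dimension two. An element of $T(\rho)$ vanishes as a form on a hyperplane, so it cannot have this property. Hence $c_p=0$, and Lemma 3.4(ii) applies.

The states for which $\rho_{-p}$ is pure have $\kappa=2(d_p-1)(D/d_p-1)$, and $c_p\le2(d_p-1)$ by (6). Therefore $\kappa-c_p\ge2(2^{k-1}-2)>k$, and Lemma 3.4(ii) applies again.

**Rank at least two.** Lemma 3.2, with $q=2$ and $g=2D$, applies whenever $\min(N_0,N_1)<2D-5$. By Lemma B.1, this holds unless the dimensions are $(2,2,3)$ or $(2,2,2)$. In those two cases $N_0\le19$ and $N_0=\ell+11\le14$ respectively. The following table covers them, using (8) and $c_p\le d_p^2-1$.

| Dimensions | Case | Tool | Inequality |
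|---|---|---|---|
| $(2,2,3)$ | $r=2$ | Lemma 3.4 | $16>\max\{5,11\}$ |
| $(2,2,3)$ | $r\ge3$ | Lemma 3.2, $q=3$ | $62>36+19$ |
| $(2,2,2)$ | $r=2$ | Lemma 3.4 | $8>\max\{5,6\}$ |
| $(2,2,2)$ | $r=3$, $\ell\ge2$ | Lemma 3.4(i) | $6>5$ |
| $(2,2,2)$ | $r=3$, $\ell=1$ | Lemma 3.2, $q=3$ | $38>24+12$ |
| $(2,2,2)$ | $r\ge4$ | Lemma 3.2, last assertion | $15>14$ |

This proves the theorem, and completes the proof of Theorem 3.1. ∎

In a polymatrix game [1], the players are the vertices of a graph and $R_i=\sum_{j\sim i}R_{ij}$, where $R_{ij}$ acts on registers $i$ and $j$. For $k\ge3$ these games form a negligible set, so Theorem 3.1 says nothing about them. In the next theorem, "almost every" refers to the space of edge observables $(R_{ij})$.

**Theorem 5.2.** *Suppose every player $i$ has a neighbor $j$ with $(d_i-2)(d_j-2)\ge2$. Then in almost every polymatrix game on this graph, every separable QCCE is strictly dominated by an entangled QCCE.*

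*Proof.* As in the proof of Theorem 3.1(b), it suffices to rule out a separable QCCE $\rho$ that maximizes $\sum_iw_iu_i$ for some nonzero $w\ge0$. The certificate from Lemma 2.2 then has $\alpha_i>0$ for some $i$. Choose a neighbor $j$ as in the hypothesis, and a product vector $\bigotimes_hv_h$ in the support of $\rho$.

This vector is an eigenvector of $M$. The only term of $M$ that acts on both $i$ and $j$ is $\alpha_iR_{ij}+\alpha_jR_{ji}$. Hence

$$\langle x\otimes y|\alpha_iR_{ij}+\alpha_jR_{ji}|v_i\otimes v_j\rangle=0\qquad\text{for all }x\perp v_i,\ y\perp v_j.$$

These are $2(d_i-1)(d_j-1)$ independent conditions, with $2(d_i+d_j-2)+1$ parameters. The difference is $2(d_i-2)(d_j-2)-3>0$. Apply Lemma 2.1 and take the union over $i$. ∎

## 6 The Size of the Gap in Random Games

The margin $\delta$ in Theorem 3.1 depends on the game. In large random games, learners lose nearly the whole payoff. Let $R_1,\dots,R_k$ be independent matrices from the Gaussian unitary ensemble, normalized so that $\langle R_i,X\rangle\sim N(0,\operatorname{Tr}(X^2)/D)$ for Hermitian $X$. With this normalization, $\lambda_{\max}(R_i)\to2$ in probability as $D\to\infty$ [18].

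**Theorem 6.1.** *Fix $k\ge2$ and a unit vector $w$ with positive coordinates, and let all $d_i=d\to\infty$. With probability tending to one:*

*(a) every biseparable state $\rho$ has $|u_i(\rho)|\le10/\sqrt d$ for all $i$;*

*(b) the state that maximizes $\sum_iw_iu_i$ over all states is a strict QCCE, and it pays player $i$ the amount $2w_i+o(1)$.*

*Proof.* Part (a) is a standard net argument; compare [16]. For each cut, take $1/8$-nets of the two unit spheres. Their product has at most $17^{2(D_A+D_B)}\le17^{4D/d}$ points. Moving one factor of a product vector to its net changes $u_i$ by at most a quarter of the supremum of $|u_i|$ over product vectors for that cut. So this supremum is at most twice the maximum over the net. At each net point, $|u_i|>5/\sqrt d$ has probability at most $2e^{-12.5D/d}$. Since $4\ln17<12.5$, a union bound over points, cuts and players proves (a).

For (b), let $\psi$ be the top eigenvector of $Q=\sum_iw_iR_i$, which has the same law as $R_1$. The Gaussian matrix $R_i-w_iQ$ is independent of $Q$. Hence $\langle\psi|R_i|\psi\rangle$ equals $w_i\lambda_{\max}(Q)$ plus a centered Gaussian of variance at most $1/D$, and it tends to $2w_i$. A player who replaces her register produces a biseparable state, and so gets at most $10/\sqrt d$. ∎

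## 7 Discussion and Future Work

Lin et al. showed that no-regret learning reaches exactly the separable QCCEs. We have shown that, in almost every game, this set misses the entire Pareto frontier of the QCCEs. No choice of no-regret algorithms avoids the loss, and neither does a classical mediator.

Appendix A marks the limits of the theorem. It fails on an open set of real games. Its analogue for QCEs fails on an open set of complex games. The positive coordinate required of $w$ cannot be dropped.

Two questions remain. We have not settled the polymatrix case for small registers, and in particular for networks of qubits. Also, our proof gives no explicit margin in fixed dimensions, and it would be useful to know the distribution of $\delta$ even for random two-qubit games.

## References

[1] W. Lin, G. Piliouras, R. Sim and A. Varvitsiotis. No-regret learning and equilibrium computation in quantum games. *Quantum*, 2024. arXiv:2310.08473.

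[2] S. Zhang. Quantum strategic game theory. *ITCS*, 2012. arXiv:1012.5141.

[3] Z. Wei and S. Zhang. On characterizing quantum correlated equilibria. arXiv:1105.5353.

[4] S. Sarkar. Coherent swap regret and channel-proof learning. arXiv:2606.02655.

[5] P. La Mura. Correlated equilibria of classical strategic games with quantum signals. arXiv:quant-ph/0309033.

[6] A. A. Abbott, M. Mhalla and P. Pocreau. Improving social welfare in non-cooperative games with different types of quantum resources. arXiv:2211.01687.

[7] Y. X. Wang, G. Scarpa and A. Winter. Playing Bayesian games better with separable quantum states than with any classical correlation. arXiv:2607.09477.

[8] H. Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory* 7, 1978.

[9] P. Dubey. Inefficiency of Nash equilibria. *Mathematics of Operations Research* 11, 1986.

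[10] K. Rudov, F. Sandomirskiy and L. Yariv. Extreme equilibria: the benefits of correlation. arXiv:2604.27258.

[11] F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.

[12] Y. Viossat. Is having a unique equilibrium robust? arXiv:0902.2771.

[13] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming* 77, 1997.

[14] J. Walgate and A. J. Scott. Generic local distinguishability and completely entangled subspaces. *Journal of Physics A* 41, 2008.

[15] J. Kurmann, H. Thomas and G. Müller. Antiferromagnetic long-range order in the anisotropic quantum spin chain. *Physica A* 112, 1982.

[16] P. Hayden, D. W. Leung and A. Winter. Aspects of generic entanglement. *Communications in Mathematical Physics* 265, 2006.

[17] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

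[18] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[19] A. Peres. Separability criterion for density matrices. *Physical Review Letters* 77, 1996.

## Appendix A: Examples Limiting the Main Theorem

Let $P=|0\rangle\langle0|$, $P_1=P\otimes I$ and $P_2=I\otimes P$. Consider the two-qubit games with $\|R_i-P_i\|<\eta$, where $\eta$ is a sufficiently small constant.

Each $\Theta_i(\rho_{-i})$ is within $\eta$ of $P$ and is $O(\eta)$-Lipschitz in $\rho_{-i}$. The best-response map is therefore a smooth contraction with pure values. So the game has a unique QNE $a\otimes b$, which depends smoothly on $R$ and is within $O(\eta)$ of $|00\rangle$. For unit vectors $a^\perp\perp a$ and $b^\perp\perp b$, put

$$\gamma_i=\langle a^\perp\otimes b^\perp|R_i|a\otimes b\rangle,\qquad\lambda=\gamma_2/\gamma_1\quad(\text{if }\gamma_1\ne0).$$

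The ratio $\lambda$ does not depend on the choice of phases.

**Theorem A.1.** *In these games the QNE is:*

*(a) always the only separable QCCE;*

*(b) the only QCCE, if $\lambda\in[-2,-1/2]$;*

*(c) the only QCE, if $|\lambda-\mathrm i|<1/2$.*

*Proof.* After local rotations of size $O(\eta)$, the QNE is $|00\rangle$ and $\|R_i-P_i\|=O(\eta)$. Let $\rho$ be a QCCE, and put

$$\nu=1-\langle00|\rho|00\rangle,\qquad\nu_i=\langle I-P_i,\rho\rangle,\qquad c=\langle00|\rho|11\rangle,\qquad\beta_i=\operatorname{Tr}\big(\rho(I-P_i)R_iP_i\big).$$

Note that $\nu\le\nu_1+\nu_2$. The QNE conditions say that $\langle10|R_1|00\rangle=\langle01|R_2|00\rangle=0$. Hence $(I-P_i)R_iP_i-\gamma_i|11\rangle\langle00|$ is supported on $|00\rangle^\perp$ and has norm $O(\eta)$. This gives

$$\beta_i=\gamma_ic+O(\eta)\nu.$$

By replacing her qubit with $P$, player $i$ gains at least $(1-O(\eta))\nu_i-2\operatorname{Re}\beta_i$. Since $\rho$ is a QCCE,

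$$\nu_i\le4\operatorname{Re}(\gamma_ic)+O(\eta)\nu. \tag{9}$$

In each case we deduce $\nu\le O(\eta)\nu$, and hence $\nu=0$.

(a) A separable state has positive partial transpose [19], so $|c|^2\le\langle01|\rho|01\rangle\langle10|\rho|10\rangle\le\nu^2$. Add the two inequalities (9) and use $\gamma_i=O(\eta)$.

(b) Add the inequalities (9) with weights $|\lambda|$ and $1$. The terms containing $c$ cancel.

(c) A QCE is a QCCE, so (9) holds. Applying $\operatorname{diag}(1,e^{\mathrm i\phi})$ to her qubit changes player $i$'s payoff by $2\operatorname{Re}((e^{-\mathrm i\phi}-1)\beta_i)$. This is nonpositive for all $\phi$, so $\operatorname{Im}\beta_i=0$. Thus both $\gamma_1c$ and $\lambda\gamma_1c$ have imaginary part $O(\eta)\nu$. As $\operatorname{Im}\lambda>1/2$ and $|\lambda|<3/2$, both have modulus $O(\eta)\nu$. Now add the inequalities (9). ∎

Changing the entry $\gamma_2$ of $R_2$, together with its conjugate entry, leaves the QNE fixed. So $\lambda$ is a submersion where it is defined. It takes every complex value, as the games $R_i=P_i+(\gamma_i|11\rangle\langle00|+\text{h.c.})$ show. There are three consequences.

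- By (b), the exceptional set in Theorem 3.1 contains a hypersurface of two-qubit games.
- If the $R_i$ are real, then so are the unique QNE and $\lambda$. By (b), Theorem 3.1 fails on a nonempty open subset of the real games.
- By (c), there is a nonempty open set of complex games whose only QCE is a product state.

**Remark A.1.** The positive coordinate in Theorem 3.1(a) is needed. Let $X,Y,Z$ be the Pauli matrices, and consider games near $R_1=R_2=X\otimes X+Y\otimes Y+Z\otimes Z$. Solving invertible affine equations for Bloch vectors gives states $\rho_i,\sigma_i$ near $I/2$ for which $\Theta_i(\rho_{-i})$ and $\Theta_i^\dagger(\sigma_i)$ are scalar. Both scalars equal $v_i=u_i(\sigma_i\otimes\rho_{-i})$. Player $i$ can secure $v_i$ by playing $\sigma_i$, so every QCCE pays her at least $v_i$. The QNE $\rho_1\otimes\rho_2$ pays exactly $v_i$. On this open set of games, a product state therefore maximizes $\sum_iw_iu_i$ over the QCCEs for every $w\le0$.

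## Appendix B: Omitted Proofs

*Proof of Lemma 3.1.* Fix the set $J=\{i:S_i\ne0\}$ and the ranks $s_i$ of the $S_i$. For $i\in J$ put $\mu_i=\operatorname{Tr}S_i$, $\sigma_i=S_i/\mu_i$ and $E_i(X)=I_i\otimes\operatorname{Tr}_i(X(\sigma_i\otimes I))$. The $E_i$ are commuting idempotent maps on Hermitian operators, and

$$M=\sum_{i\in J}\mu_i(1-E_i)(R_i).$$

Suppose $J=\{i\}$. Then $\langle M,\sigma_i\otimes I\rangle=0$. Fix a unit vector $v$ in the support of $\sigma_i$. Since $M\preceq0$, we have $M(v\otimes x)=0$ for all $x$. Hence $\langle v'\otimes x'|R_i|v\otimes x\rangle=0$ for all $v'\perp v$ and all $x,x'$. These are $2(d_i-1)(D/d_i)^2$ conditions with $2(d_i-1)$ parameters, so Lemma 2.1 applies.

Suppose $|J|\ge2$. Compressing each register outside $J$ to a fixed unit vector is a linear surjection onto the games with player set $J$, and it preserves $M\preceq0$. Preimages of negligible sets under linear surjections are negligible, so we may assume that $J$ contains all players.

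Put $\sigma=\bigotimes_i\sigma_i$, of rank $s=\prod_is_i$. The image of the map $R\mapsto M$ lies in the hyperplane $\sigma^\perp$. It is the whole hyperplane, because $E_1\cdots E_k(X)=\langle X,\sigma\rangle I$ and

$$1-E_1\cdots E_k=\sum_i(1-E_i)E_1\cdots E_{i-1}.$$

From $M\preceq0$ and $\langle M,\sigma\rangle=0$ we get $M\sigma=0$. This imposes $s(2D-s)-1$ independent conditions on $R$. Up to scale, $S$ has $\sum_is_i(2d_i-s_i)-1$ parameters. By Lemma 2.1 it remains to show that

$$s(2D-s)>\sum_is_i(2d_i-s_i). \tag{10}$$

We have $D\ge\sum_id_i$. Expanding $D=\prod_i(s_i+(d_i-s_i))$ gives $D-s\ge\sum_i(d_i-s_i)$. Hence $2D-s\ge\sum_i(2d_i-s_i)$. If $s>1$, then $s\ge s_i$ for all $i$ with at least one strict inequality, and (10) follows. If $s=1$, the expansion gives $D-1>\sum_i(d_i-1)$, and (10) follows again. ∎

**Lemma B.1.** *Let $k\ge3$ and $2\le d_1\le\dots\le d_k$, with dimensions other than $(2,2,2)$ and $(2,2,3)$. Then $\min(N_0,N_1)<2D-5$.*

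*Proof.* Suppose $d_k\le3$. Using $N_0$ and $\ell\le k$, it suffices to show that $2D>k+4+\sum_id_i^2$. For $(2,3,3)$ this reads $36>29$. For $k\ge4$ qubits it reads $2^{k+1}>5k+4$, which is true. Replacing a $2$ by a $3$ adds $5$ to the right side and at least $16$ to the left, and this gives the remaining cases.

Suppose $d_k\ge4$. Since $\min\{d_k^2,(D/d_k)^2\}\le D$, it suffices to show that

$$D>k+4+\sum_{i<k}d_i^2.$$

Let $k=3$. For $(d_1,d_2)=(2,2),(2,3),(3,3)$ the claim follows from $16>15$, $24>20$ and $36>25$. If $d_2\ge4$, then $D-d_1^2-d_2^2\ge(d_1-1)d_2^2-d_1^2\ge12>7$.

For larger $k$ we use induction. Adding a new smallest register, of dimension $a$, increases the right side by $a^2+1$ and the left side by at least $a^3>a^2+1$. ∎
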